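\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\risk}{\mathcal{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\g}{\gamma}
\DeclareMathOperator{\sign}{sign}

\title{Single-Sample SAM with a Polyak Scheduler:\\
Near-Minimax Linear Regression for Every Symmetric Log-Concave Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharpness-Aware Minimization (SAM) is used because a positive perturbation radius tends to lower the test error. Oikonomou and Loizou recently equipped it with a Polyak scheduler, but their guarantees are best at radius zero and do not cover the normalized update. We show that, for the normalized update, the radius can improve the statistical rate to essentially the information-theoretic limit. Our setting is least-squares regression with unit-norm features, in any dimension, with batch size one. For every symmetric log-concave noise law, one pass over $T$ examples with a suitable radius and step size cap attains the dimension-free minimax risk for that law, up to one logarithmic factor. The rate is $\e_T^2$, where $T\e_T^2H(\e_T)=R^2$. Here $H(\e)$ is the squared Hellinger distance between the noise and its shift by $\e$, $R$ bounds the initial distance to the solution, and $T$ is large enough that $\e_T\le R$. We then give a scheduler for the radius and the cap whose only input is $T$. Without knowing the noise law, it attains the optimal expected root risk, up to logarithmic factors and a constant depending on $R$ and the noise scale. For uniform noise the optimal risk is of order $T^{-2/3}$. With zero radius, or without normalization, the Polyak scheduler has worst-case risk $\Omega(T^{-1/2})$. So does every iterate of one-pass normalized SAM with preset step sizes and radii.
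\end{abstract}

\section{Introduction}

Two algorithms that minimize the same training loss can predict very differently on new data. Sharpness-Aware Minimization \citep{foret} is designed to exploit this. It evaluates the gradient at a perturbed point, and the size $\rho$ of the perturbation, called the \emph{sharpness radius}, is meant to improve generalization.

\citet{ol26} derived Polyak step sizes for SAM. In their experiments these give higher test accuracy than tuned schedules and tolerate larger radii. Their theory concerns the unnormalized variant (USAM) and the training objective, and they point out that its bounds are best at $\rho=0$. For normalized SAM they propose a scheduler without an analysis, and they leave the choice of the radius open. This raises two questions. What does a positive radius gain under the Polyak scheduler? Can the radius be set automatically?

We answer both for linear regression. Let $(a_t,y_t)_{t\ge0}$ be independent copies of $(a,y)\in\R^d\times\R$, where
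\begin{equation}\label{eq:model}
y=\langle a,x^*\rangle-\xi,\qquad \|a\|=1,\qquad \|x^0-x^*\|\le R .
\end{equation}
The sign of the noise $\xi$ is a convention. The dimension and the law of $a$ are arbitrary. The algorithm sees the losses $f_t(x)=\frac12(\langle a_t,x\rangle-y_t)^2$ and is judged by the \emph{risk}
\[
\risk(x)=\E_a\langle a,x-x^*\rangle^2 .
\]
For centered noise independent of $a$, this is twice the excess test loss. Our dimension-free bounds hold with the same proofs in a separable Hilbert space, so they apply to normalized kernels.

We study normalized SAM with batch size one,
\begin{equation}\label{eq:sam}
e^t=x^t+\rho_t\frac{\nabla f_t(x^t)}{\|\nabla f_t(x^t)\|},\qquad
x^{t+1}=x^t-\g_t\nabla f_t(e^t),\tag{SAM}
\end{equation}
where no step is taken if $\nabla f_t(x^t)=0$. The step size is that of \citet[Section 4.3]{ol26}, with their default lower bound $\ell^*=0$ on the loss and a cap $\g_b\in(0,\infty]$:
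\begin{equation}\label{eq:ps}
\g_t=\min\left\{\frac{[f_t(e^t)-\langle\nabla f_t(e^t),e^t-x^t\rangle]_+}{\|\nabla f_t(e^t)\|^2},\ \g_b\right\}.\tag{Polyak Scheduler}
\end{equation}
We write $[z]_+=\max\{z,0\}$ and $\bar x^T=\frac1T\sum_{t<T}x^t$. USAM uses $e^t=x^t+\rho_t\nabla f_t(x^t)$ instead.

\begin{table}[t]
\centering
\caption{Dimension-free rates in model \eqref{eq:model} from $T$ examples, for fixed $R$ and noise scale and large $T$. Lower bounds are worst-case over $d$, the feature law and $x^*$. ``SLC'' means symmetric log-concave. Polyak rules use batch size one and $\ell^*=0$. For uniform noise, $\e_T^2\asymp T^{-2/3}$.}
\label{tab:main}
\smallskip
\resizebox{\textwidth}{!}{%
\begin{tabular}{lllll}
\toprule
\textbf{Method}&\textbf{Noise}&\textbf{Parameters use}&\textbf{Expected risk}&\textbf{Result}\\
\midrule
Any estimator&SLC&noise law, $R$, $T$&$\Omega(\e_T^2)$&Thm.~\ref{thm:minimax}\\
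SGD or USAM, preset or Polyak steps&SLC&noise law, $R$, $T$&$\Omega(T^{-1/2})$&Prop.~\ref{prop:linear}\\
One-pass SAM, preset steps and radii&uniform&noise law, $R$, $T$&$\Omega(T^{-1/2})$, each iterate&Thm.~\ref{thm:preset}\\
\midrule
SAM, Polyak Scheduler&SLC&noise law, $R$, $T$&$O(\e_T^2\log T)$&Thm.~\ref{thm:convex}\\
\quad with the Radius Scheduler&SLC&$T$ only&root risk $\tilde O(\e_T)$&Thm.~\ref{thm:adaptive}\\
\quad with no cap&uniform&noise range only&$O(T^{-2/3})$&Thm.~\ref{thm:bounded}\\
\bottomrule
\end{tabular}}
\end{table}

\paragraph{On generalization of SAM-type methods.}
\citet{wen} and \citet{blb} describe how SAM reduces curvature. Benefits for test error have been shown in particular nonconvex models \citep{af22,chen}, and \citet{behdin} compare the bias and variance of USAM and gradient descent in regression. For smooth convex losses, \citet{svk} prove population bounds for SAM that carry an extra term in the radius compared with SGD, and they show that SAM can overfit where SGD does not. We know of no earlier result in which SAM improves the exponent of the worst-case statistical rate on a convex problem.

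\paragraph{On optimal rates under non-Gaussian noise.}
Least squares is inefficient when the noise density has sharp features. For a scalar location parameter, \citet{kao} and \citet{cv25} give estimators that adapt to the noise. The latter nearly attains the Hellinger limit over a class containing all symmetric log-concave laws. In fixed dimension, \citet{rg} and \citet{powell} obtain fast rates for bounded noise, and \citet{feng} obtain asymptotically optimal convex losses for regular noise. The $\rho$-estimators of \citet{bbs} handle irregular noise in general models, but do not come with an efficient algorithm. We are not aware of an earlier efficient method with nearly optimal dimension-free rates for all symmetric log-concave laws.

\subsection{Main Contributions}
All results concern model \eqref{eq:model}, and all upper bounds use batch size one. Table~\ref{tab:main} summarizes them.

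\paragraph{Near-optimal guarantees for every symmetric log-concave law.}
For each such law we choose a radius and a cap for which the unmodified algorithm of \citet{ol26} is within a factor $O(\log T)$ of the dimension-free minimax risk (Theorems~\ref{thm:convex} and~\ref{thm:minimax}). The algorithm keeps the squared loss, and the noise law enters only through these two numbers. We also bound the last iterate in the strongly convex case.

\paragraph{A scheduler for the sharpness radius.}
We propose a rule that raises a radius by the length of the step just taken and lowers it by a preset amount. With $O(\log T)$ such radii, a single pass attains the optimal expected root risk for all these laws at once, up to logarithms and a constant depending on $R$ and the noise scale (Theorem~\ref{thm:adaptive}). It needs no validation set and no input other than $T$.

\paragraph{A polynomial separation.}
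Under uniform noise, the rate falls from $T^{-2/3}$ to $T^{-1/2}$ if the radius is set to zero or the perturbation is not normalized. It also falls for the individual iterates if the Polyak rule is replaced by any preset schedule (Section~\ref{sec:ablation}).

\paragraph{No cap and no stopping rule for bounded noise.}
Suppose the radius equals the noise bound and the noise has enough mass near both ends of its range. Then the cap can be dropped, and the method can be run forever on a finite sample at only a logarithmic cost in risk (Theorem~\ref{thm:bounded}).

\section{Polyak Schedulers for Normalized SAM}\label{sec:sched}

We first describe the statistical benchmark. We then show that the scheduler performs a threshold test on the residual, and use this to design a rule for the radius. Proofs are in Appendix~\ref{app:sched}.

\subsection{The Statistical Limit: Background}

\begin{assumption}\label{as:noise}
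The noise $\xi$ is independent of $a$ and has an even, log-concave density $p$.
\end{assumption}

Gaussian, Laplace, logistic and uniform noise qualify, as do their convolutions. Let $Q(u)=\Prob(\xi>u)$, and let $\sigma$ be the median of $|\xi|$, so that $Q(\sigma)=1/4$. The difficulty of detecting a shift of size $\e$ is measured by
\[
H(\e)=\frac12\int\Big(\sqrt{p(u)}-\sqrt{p(u+\e)}\Big)^2du ;
\]
see \citet{dl91}. Let $\e_T>0$ be the unique solution (Lemma~\ref{lem:lc}) of
\begin{equation}\label{eq:crit}
T\,\e_T^2\,H(\e_T)=R^2 .
\end{equation}
A vector of norm $R$ has room for $R^2/\e^2$ coordinates of size $\e$, and each takes about $1/H(\e)$ observations to resolve. Thus $\e_T$ is the accuracy one can hope for. We assume $\e_T\le R$ whenever we use $\e_T$. This holds as soon as $T\ge1/H(R)$.

For Gaussian noise, $H(\e)\asymp\e^2$ near zero and $\e_T^2\asymp T^{-1/2}$. For uniform noise on $[-1,1]$, we have $H(\e)=\e/2$ for $\e\le2$, so $\e_T^2=(2R^2/T)^{2/3}$ for large $T$.

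\subsection{The Polyak Scheduler as a Threshold Test}

\begin{proposition}[Closed form]\label{prop:form}
Let $r_t=\langle a_t,x^t\rangle-y_t$. One step of \ref{eq:sam} with the \ref{eq:ps} and radius $\rho\ge0$ is $x^{t+1}=x^t-\psi(r_t)a_t$, where
\begin{equation}\label{eq:psi}
\psi(r)=\sign(r)\min\left\{\frac{[|r|-\rho]_+}{2},\ \g_b(|r|+\rho)\right\}.
\end{equation}
For fixed $\rho$ and $\g_b$, the function $\psi$ is odd, nondecreasing and $\frac12$-Lipschitz.
\end{proposition}

At $\rho=0$ the function $\psi$ is linear. For $\rho>0$ and a small cap, it vanishes on $[-\rho,\rho]$, rises quickly to about $2\g_b\rho$, and then grows slowly. So the radius sets a threshold, and the cap sets the response when the threshold is crossed.

Call $\theta$ \emph{admissible} if $\theta\ge\sigma$ and $Q(\theta)>0$. For such $\theta$ and $\e>0$, put
\begin{equation}\label{eq:info}
q=Q(\theta),\qquad \Delta=Q(\theta)-Q(\theta+\e),\qquad I=I(\theta,\e)=\frac{\Delta^2}{q}\le q\le\frac14 .
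\end{equation}
The number $I$ measures how well the threshold detects a shift of size $\e$. It also governs the progress of the algorithm.

\begin{proposition}[Descent property]\label{prop:descent}
Let Assumption~\ref{as:noise} hold, let $\e>0$, and let $\theta$ be admissible. Set
\begin{equation}\label{eq:params}
\rho_t=\theta,\qquad \g_b=\frac{\e\Delta}{8q\theta}.
\end{equation}
Then the iterates of \ref{eq:sam} with the \ref{eq:ps} satisfy
\[
\E\big[\|x^{t+1}-x^*\|^2\mid x^t\big]\le\|x^t-x^*\|^2-\frac I8\big(\risk(x^t)-9\e^2\big).
\]
\end{proposition}

A single threshold captures all the available information, up to a logarithm. This is a reverse data processing inequality of the kind proved by \citet{bhatt} and \citet{pensia}, and used for location estimation by \citet{cv25}. We prove the version we need.

\begin{proposition}[One threshold suffices]\label{prop:threshold}
Under Assumption~\ref{as:noise}, for every $\e>0$ there is an admissible $\theta$ with
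\[
I(\theta,\e)\ge\frac{H(\e)}{8\log(\mathrm e/H(\e))}.
\]
\end{proposition}

\subsection{A Scheduler for the Radius}

The best threshold lies in the bulk for Gaussian noise and very close to the edge for uniform noise. To avoid choosing, we keep several radii, aimed at different depths in the tail of the residuals. Radii that are crossed less often are allowed longer steps.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Radius Scheduler.} Given $T$, let $K=\lceil\log_2T\rceil+2$. For $k=0,\dots,K-1$ set
\[
b_k=2^k/\sqrt T,\qquad v_k=2^{-k}/\sqrt T,\qquad \rho^{(k)}=0 .
\]
For $t=0,\dots,T-1$:
\begin{enumerate}
\item Draw $k$ uniformly from $\{0,\dots,K-1\}$, independently of everything else.
\item Take one step of \ref{eq:sam} with the \ref{eq:ps}, using the radius $\rho_t=\rho^{(k)}$ and the cap $\g_b=b_k/\|\nabla f_t(e^t)\|$.
\item Update $\rho^{(k)}\leftarrow\big[\rho^{(k)}+\|x^{t+1}-x^t\|-v_k\big]_+$.
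\end{enumerate}
Output $\bar x^T$.
\end{minipage}}
\end{center}

There is one sequence of iterates, and the extra memory is $K$ numbers. Learning the width of a dead zone by charging a linear price for it is the idea behind $\nu$-support vector regression \citep{ssw} and the variational formula for conditional value-at-risk \citep{ru}. Here we use several prices $v_k$ together. We keep $b_kv_k=1/T$ for all $k$, so that the unhelpful radii add little noise.

\section{Convergence Analysis}\label{sec:conv}

Model \eqref{eq:model} is assumed throughout. The proofs are in Appendix~\ref{app:conv}.

\subsection{Fixed Radius}

\begin{theorem}[Strongly convex case]\label{thm:sc}
Let Assumption~\ref{as:noise} hold and suppose $\E[aa^\top]\succeq\mu\,\mathrm{Id}$ with $\mu>0$. For every $\e>0$ there are a constant radius and a cap, depending only on $p$ and $\e$, such that \ref{eq:sam} with the \ref{eq:ps} satisfies, for all $t\ge0$,
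\[
\E\|x^t-x^*\|^2\le\left(1-\frac{\mu H(\e)}{64\log(\mathrm e/H(\e))}\right)^tR^2+\frac{9\e^2}{\mu}.
\]
\end{theorem}

For uniform noise and fixed $\mu$ and $R$, taking $\e$ of order $(\log T)^2/T$ gives error $\tilde O(T^{-2})$ after $T$ steps. The next theorem makes no assumption on the covariance.

\begin{theorem}[Convex case]\label{thm:convex}
Let Assumption~\ref{as:noise} hold and suppose $\e_T\le R$. There are a constant radius and a cap, depending only on $p$, $R$ and $T$, such that \ref{eq:sam} with the \ref{eq:ps} satisfies
\[
\E\,\risk(\bar x^T)\le\frac1T\sum_{t=0}^{T-1}\E\,\risk(x^t)\le73\,\e_T^2\log(\mathrm eT).
\]
\end{theorem}

Theorem~\ref{thm:minimax} shows that no estimator can guarantee less than $\e_T^2/324$, even if it knows $p$. Both constants are absolute, so the noise law may change with $T$.

\begin{remark}[Effect of the radius]
The Hessian is constant in this model, so the gain does not come from finding a flatter minimum. It comes from the dead zone in \eqref{eq:psi}, which appears when the Polyak correction is combined with a normalized perturbation. For Gaussian noise the rate remains $T^{-1/2}$, as it must. A dead zone can also be built into other algorithms; see Appendix~\ref{app:related}.
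\end{remark}

\subsection{Scheduled Radius}

\begin{theorem}[Unknown noise law]\label{thm:adaptive}
Let Assumption~\ref{as:noise} hold and suppose $\e_T\le R$. The output of the Radius Scheduler satisfies
\[
\E\sqrt{\risk(\bar x^T)}\le C(R,\sigma)\,\e_T\log^{9/2}(\mathrm eT),
\]
where $C(R,\sigma)$ depends only on $R$ and on the median $\sigma$ of $|\xi|$.
\end{theorem}

The algorithm knows none of $p$, $\sigma$ and $R$. The constant does not depend on the shape of the noise, the dimension or the feature law. The corresponding lower bound, from Theorem~\ref{thm:minimax}, is $\e_T/18$. We have not optimized the power of the logarithm.

\subsection{Bounded Noise}

The next result does not use Assumption~\ref{as:noise}. The noise may be asymmetric and may depend on the features.

\begin{theorem}[No cap and no stopping rule]\label{thm:bounded}
Suppose $|\xi|\le\rho$ almost surely, where $\rho>0$. Suppose also that, for some $c>0$ and $\alpha\ge0$, almost surely
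\[
\min\big\{\Prob(\xi\ge\rho-s\mid a),\ \Prob(\xi\le-\rho+s\mid a)\big\}\ge c\,(s/\rho)^\alpha\qquad\text{for all }0<s\le\rho .
\]
Let $\Phi(Z)=8\max\{(\rho^\alpha Z)^{2/(2+\alpha)},Z\}$. Run \ref{eq:sam} with the \ref{eq:ps}, radius $\rho$ and $\g_b=\infty$.
\begin{enumerate}
\item[(i)] In one pass, $\frac1T\sum_{t<T}\E\,\risk(x^t)\le\Phi\big(4R^2/(3cT)\big)$ for every $T\ge1$.
\item[(ii)] Suppose instead that each step draws uniformly and independently from a fixed i.i.d.\ sample of size $n\ge3$. Then the iterates converge almost surely to a point $x^\infty$. There is an absolute constant $C$ such that, for each $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\risk(x^\infty)\le\Phi\left(\frac{CR^2(\log^3n+\log(1/\delta))}{cn}\right).
\]
\end{enumerate}
\end{theorem}

For uniform noise on $[-1,1]$ we have $c=1/2$ and $\alpha=1$. Part (i) then gives $16(R^2/T)^{2/3}$ for $T\ge3R^2$, which is within a constant factor of $\e_T^2$.

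\section{Lower Bounds}\label{sec:lower}

In this section $a$ is uniform on the standard basis of $\R^d$, so $\risk(x)=\|x-x^*\|^2/d$. The proofs are in Appendix~\ref{app:lower}.

\subsection{All Estimators}

\begin{theorem}[Minimax lower bound]\label{thm:minimax}
Let Assumption~\ref{as:noise} hold, and suppose $3TH(\e)\le d\le4R^2/\e^2$. For every estimator $\hat x$ based on $T$ examples there is an $x^*$ with $\|x^0-x^*\|\le R$ such that
\[
\E\sqrt{\risk(\hat x)}\ge\frac\e{18},\qquad\text{and hence}\qquad\E\,\risk(\hat x)\ge\frac{\e^2}{324}.
\]
If $\e_T\le R$, this applies with $\e=\e_T$ and $d=\lfloor4R^2/\e_T^2\rfloor$.
\end{theorem}

This design is strongly convex with $\mu=1/d$. When $\e^2\le4\mu R^2$, a guarantee $\E\|\hat x-x^*\|^2<\e^2/(324\mu)$ therefore needs more than $1/(3\mu H(\e))$ examples. Rescaling $\e$ by a constant changes $H(\e)$ by at most a constant factor (Lemma~\ref{lem:lc}). So the sample complexity in Theorem~\ref{thm:sc} is also optimal up to logarithms, for integer $1/\mu$ and $\e$ small compared with $\sqrt\mu R$.

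\subsection{Removing Either Ingredient}\label{sec:ablation}

Call an estimator \emph{linear} if $\hat x-x^0$ is a linear function of $(y_t-\langle a_t,x^0\rangle)_{t<T}$, with coefficients that depend only on the features and on independent randomness. SGD and USAM with preset step sizes and radii are linear, for any batch size, number of passes and preset averaging weights.

At batch size one and $\ell^*=0$, the Polyak step size for USAM equals
\[
\min\left\{\frac{[1-\rho]_+}{2(1+\rho)},\ \g_b\right\},
\]
which does not depend on the labels. Hence the stochastic method analyzed by \citet{ol26} is linear in this model. So is its special case $\rho=0$, the SPS$_{\max}$ rule of \citet{loizou}. A standard Bayes argument covers all of these.

\begin{proposition}[Without the normalized radius]\label{prop:linear}
Let $\xi$ be independent of $a$, with mean zero and variance $\nu^2\in(0,R^2T]$. Let $d=\lceil R\sqrt T/\nu\rceil$. For every linear estimator there is an $x^*$ with $\|x^0-x^*\|\le R$ and $\E\,\risk(\hat x)\ge R\nu/(3\sqrt T)$.
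\end{proposition}

Normalized SAM is nonlinear even with preset parameters, so it needs a separate argument.

\begin{theorem}[Without the Polyak Scheduler]\label{thm:preset}
Let $\xi$ be uniform on $[-1,1]$ and independent of $a$. Let $32/\sqrt T\le R\le\sqrt T$ and $d=\lceil32R\sqrt T\rceil$. There is an $x^*$ with $\|x^0-x^*\|=R$ such that, for all deterministic sequences $\g_t\ge0$ and $\rho_t\ge0$, one-pass \ref{eq:sam} satisfies
\[
\E\,\risk(x^t)\ge\frac{R}{66\sqrt T}\qquad\text{for every }t\le T .
\]
\end{theorem}

Theorem~\ref{thm:preset} bounds $\frac1T\sum_{t<T}\E\,\risk(x^t)$ from below, and Theorem~\ref{thm:bounded} bounds the same quantity from above by $O(T^{-2/3})$. It makes no claim about the risk of the averaged point.

\section{Conclusion}

In single-sample linear regression with unit-norm features, the Polyak Scheduler turns the radius of normalized SAM into a statistical threshold. With a suitable radius and cap, the method is nearly minimax optimal for every symmetric log-concave noise law. A simple scheduler sets both, at a polylogarithmic cost for fixed $R$ and noise scale.

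Our proofs rely on the closed form \eqref{eq:psi}. They do not cover a perturbation shared by a larger mini-batch, classification losses or nonlinear models. In particular, we do not claim that this mechanism explains the deep learning experiments of \citet{ol26}. It also remains open whether the Radius Scheduler can be modified to attain the strongly convex rate.

\newpage
\appendix
\part*{Supplementary Material}

Appendix~\ref{app:related} discusses related algorithms, and Appendix~\ref{app:prelim} records the facts we use. Appendices~\ref{app:sched}, \ref{app:conv} and~\ref{app:lower} prove the results of Sections~\ref{sec:sched}, \ref{sec:conv} and~\ref{sec:lower}.

\section{Further Related Work}\label{app:related}

\paragraph{On updates with a dead zone.}
With $\g_b=\infty$, the update \eqref{eq:psi} is half of a projection onto the slab $\{x:|\langle a_t,x\rangle-y_t|\le\rho\}$. The full projection is the algorithm of \citet{rg} and the passive-aggressive regression update of \citet{pa}. The pathwise inequality \eqref{eq:fejer} behind Theorem~\ref{thm:bounded} is the usual one for these methods. The rate $T^{-2}$ for uniform noise in fixed dimension is also known for them, under assumptions on the design \citep{powell}. That argument needs $x^*$ to lie in every slab. Theorems~\ref{thm:sc}, \ref{thm:convex} and~\ref{thm:adaptive} do not need this.

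\paragraph{On Polyak-type step sizes and stopping rules.}
\citet{ggs} study Polyak steps aimed at the per-example losses $f_t(x^*)$, which are unknown here. \citet{cah} modify the Polyak step to favor flat interpolating minima. \citet{jahn} prove minimax rates for SGD stopped by a discrepancy principle that monitors the whole residual vector. In Theorem~\ref{thm:bounded}(ii), the method looks only at the current example and is never stopped.

\section{Technical Preliminaries}\label{app:prelim}

\begin{lemma}[Log-concave noise]\label{lem:lc}
Under Assumption~\ref{as:noise}, let $\theta$ be admissible and $\e>0$.
\begin{enumerate}
\item[(i)] We have $p\ge p(\theta)$ on $[-\theta,\theta]$, and $0<\Delta\le\e p(\theta)\le\e/(2\theta)$.
\item[(ii)] For $s\ge0$, $Q(\theta+s)\le Q(\theta)2^{-s/\sigma}$. In particular, $2Q(u)\le2^{-u/\sigma}$ for $u\ge\sigma$.
\item[(iii)] On $(0,\infty)$, $H$ is continuous and nondecreasing, with values in $(0,1]$. Also $H(k\e)\le k^2H(\e)$ for integers $k\ge1$.
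\end{enumerate}
\end{lemma}

\begin{proof}
An even log-concave function is nonincreasing on $[0,\infty)$. Together with $\int p=1$, this gives (i).

Convolutions of log-concave functions are log-concave \citep{prekopa}, so $\log Q$ is concave. Its chord over $[0,\sigma]$ has slope $-(\log2)/\sigma$, and chords further right have no larger slope. This gives (ii).

The function $1-H=\sqrt p*\sqrt p$ is continuous, even and log-concave, hence nonincreasing on $[0,\infty)$. We have $H(\e)>0$ because a density cannot be periodic. The last claim is the triangle inequality in $L^2$.
\end{proof}

The following special case of \citet[Theorem 1]{sst} is used only for Theorem~\ref{thm:bounded}(ii). It uses that the predictors $a\mapsto\langle a,u\rangle$ with $\|u\|\le R$ have worst-case Rademacher complexity at most $R/\sqrt n$.

\begin{lemma}[Srebro, Sridharan and Tewari]\label{lem:sst}
Let $\ell(\phi,\xi)\ge0$ be $2$-smooth in $\phi$, and at most $R^2$ when $|\phi|\le R$. Let $(a_i,\xi_i)_{i\le n}$ be i.i.d.\ with $\|a_i\|\le1$ and $n\ge3$. With probability at least $1-\delta$, every $u$ with $\|u\|\le R$ and $\sum_i\ell(\langle a_i,u\rangle,\xi_i)=0$ satisfies
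\[
\E\,\ell(\langle a,u\rangle,\xi)\le CR^2\big(\log^3n+\log(1/\delta)\big)/n ,
\]
where $C$ is an absolute constant.
\end{lemma}

In the proofs we write $\phi=\langle a,x-x^*\rangle$, so that the residual at $x$ is $r=\phi+\xi$.

\section{Proofs for Section~\ref{sec:sched}: Properties of the Polyak Scheduler}\label{app:sched}

\begin{proof}[Proof of Proposition~\ref{prop:form}]
Let $r=r_t\ne0$. Then $e^t=x^t+\rho\sign(r)a_t$, so
\[
f_t(e^t)=\tfrac12(|r|+\rho)^2,\qquad \nabla f_t(e^t)=\sign(r)(|r|+\rho)a_t .
\]
The numerator of the scheduler is the positive part of
\[
\tfrac12(|r|+\rho)^2-\rho(|r|+\rho)=\tfrac12(|r|+\rho)(|r|-\rho).
\]
This gives \eqref{eq:psi}, which also holds at $r=0$. If $\g_b\ge\frac12$, the first term in \eqref{eq:psi} is always the minimum. Otherwise both terms are nondecreasing and $\frac12$-Lipschitz in $|r|$. In both cases the minimum is zero at $r=0$, so the odd extension has the stated properties.
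\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:descent}]
Condition on $x^t$ and $a_t$, so that $\phi$ is fixed. Then
\[
\|x^{t+1}-x^*\|^2-\|x^t-x^*\|^2=-2\phi\,\psi(\phi+\xi)+\psi(\phi+\xi)^2 .
\]
The increment $Y=\psi(\phi+\xi)-\psi(\xi)$ satisfies $\phi Y\ge0$ and $|Y|\le|\phi|/2$. Hence
\[
\psi(\phi+\xi)^2\le2Y^2+2\psi(\xi)^2\le\phi Y+2\psi(\xi)^2 .
\]
By symmetry $\E\psi(\xi)=0$, so $M(\phi):=\E\psi(\phi+\xi)=\E Y$, and $M$ is odd. The expected change in squared distance is therefore at most
\begin{equation}\label{eq:drift}
-\phi M(\phi)+2\E\psi(\xi)^2 .
\end{equation}
Put $b=2\g_b\theta=\e\Delta/(4q)\le\e/4$.

\emph{The drift.} We show that $M(\phi)\ge I\phi/8$ for $\phi\ge\e$. Since $Y\ge0$, it is enough to bound $Y$ on one event.

\emph{Case 1: $\e\le\phi\le4\theta$.} The interval $[\theta-\phi/2,\theta]$ lies in $[-\theta,\theta]$. By Lemma~\ref{lem:lc}(i), it has probability at least $\Delta\phi/(2\e)$. For $\xi$ in it, $\psi(\xi)=0$ and $\psi(\phi+\xi)\ge\min\{\phi/4,2\g_b\theta\}=b$. Thus
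\[
M(\phi)\ge\frac{b\Delta\phi}{2\e}=\frac{I\phi}8 .
\]

\emph{Case 2: $\phi>4\theta$.} The event $|\xi|\le\theta$ has probability at least $1/2$. On it, $\psi(\xi)=0$ and
\[
\psi(\phi+\xi)\ge\min\{(\phi-2\theta)/2,\ \g_b\phi\}\ge\min\{1/4,\g_b\}\,\phi .
\]
Lemma~\ref{lem:lc}(i) gives $\e/\theta\ge2\Delta$, so $\g_b\ge I/4$. Since also $I\le1$, we again get $M(\phi)\ge I\phi/8$.

As $M$ is odd and $\phi M(\phi)\ge0$, it follows that $\phi M(\phi)\ge\frac I8(\phi^2-\e^2)$ for all real $\phi$.

\emph{The noise term.} By Lemma~\ref{lem:lc}(ii), the law of $\xi-\theta$ given $\xi>\theta$ is stochastically dominated by an exponential law with mean $\sigma/\log2\le3\theta/2$. Hence
\[
\E[(\xi+\theta)^2\mid\xi>\theta]\le(4+6+\tfrac92)\theta^2\le16\theta^2,
\qquad
\E\psi(\xi)^2\le2q\cdot16\theta^2\g_b^2=\frac{I\e^2}2 .
\]
So \eqref{eq:drift} is at most $-\frac I8(\phi^2-9\e^2)$. Averaging over $a_t$ completes the proof.
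\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:threshold}]
Let $z=4\sup_\theta I(\theta,\e)\in(0,1]$, with the supremum over admissible $\theta$. For $u>-\e/2$ we have $p(u+\e)\le p(u)$. On the part of this half-line where $p(u)>0$, define
\[
w(u)=1-\frac{p(u+\e)}{p(u)}\in[0,1].
\]
By log-concavity, $w$ is nondecreasing. The integrand defining $H$ is symmetric about $-\e/2$, and $1-\sqrt{1-w}\le w$. Therefore
\[
H(\e)=\int_{-\e/2}^\infty\Big(\sqrt{p(u)}-\sqrt{p(u+\e)}\Big)^2du\le\int_{-\e/2}^\infty w(u)^2p(u)\,du .
\]
For admissible $\theta$ we have $\Delta=\int_\theta^\infty wp\ge w(\theta)Q(\theta)$, so $w(\theta)^2\le z/(4Q(\theta))$. For $u<\sigma$ we have $w(u)^2\le w(\sigma)^2\le z$. In both cases $w(u)^2\le\min\{1,z/Q(u)\}$. Since $Q(\xi)$ is uniform on $(0,1)$,
\[
H(\e)\le\int_0^1\min\{1,z/s\}\,ds=z\log(\mathrm e/z).
\]
Let $l=\log(\mathrm e/H(\e))\ge1$ and $z_0=H(\e)/(2l)$. Since $\log(2l)<l$,
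\[
z_0\log(\mathrm e/z_0)=H(\e)\,\frac{l+\log(2l)}{2l}<H(\e).
\]
The map $z\mapsto z\log(\mathrm e/z)$ is increasing on $(0,1]$, so $z>z_0$. Hence some admissible $\theta$ has $I(\theta,\e)\ge z_0/4$.
\end{proof}

\section{Proofs for Section~\ref{sec:conv}: Convergence Guarantees}\label{app:conv}

\subsection{Fixed Radius}

\begin{proof}[Proof of Theorem~\ref{thm:sc}]
Take $\theta$ from Proposition~\ref{prop:threshold} and the parameters \eqref{eq:params}. Since $\risk(x)\ge\mu\|x-x^*\|^2$, Proposition~\ref{prop:descent} gives
\[
\E\|x^{t+1}-x^*\|^2\le\Big(1-\frac{\mu I}8\Big)\E\|x^t-x^*\|^2+\frac{9I\e^2}8 .
\]
Here $\mu\le1$ because $\|a\|=1$. Unrolling gives $\E\|x^t-x^*\|^2\le(1-\mu I/8)^tR^2+9\e^2/\mu$. Now insert the lower bound on $I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Take $\e=\e_T$. Since $\e_T\le R$, equation \eqref{eq:crit} gives $H(\e_T)\ge1/T$. By Proposition~\ref{prop:threshold}, some admissible $\theta$ satisfies
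\begin{equation}\label{eq:Ilow}
I\ge\frac{R^2}{8T\e_T^2\log(\mathrm eT)} .
\end{equation}
Use the parameters \eqref{eq:params} and sum Proposition~\ref{prop:descent} over $t<T$:
\[
\frac1T\sum_{t<T}\E\,\risk(x^t)\le\frac{8R^2}{IT}+9\e_T^2\le73\,\e_T^2\log(\mathrm eT).
\]
The first inequality of the theorem follows from the convexity of $\risk$.
\end{proof}

\subsection{Scheduled Radius}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
We show that the scheduler nearly minimizes $K$ convex objectives at once. We then show that one of them controls the risk.

\emph{Step 1: the objectives.} Define
\[
\Psi_k(w)=\int_0^w\min\{[u]_+/2,\ b_k\}\,du,\qquad
G_k(x,\rho)=\E\,\Psi_k(|\phi+\xi|-\rho)+v_k\rho\quad(\rho\ge0).
\]
The function $\Psi_k$ is nonnegative, convex, nondecreasing and $\frac12$-smooth, so $G_k$ is jointly convex. The map $r\mapsto\Psi_k(|r|-\rho)$ is even and convex, and $\xi$ is symmetric. Hence
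\begin{equation}\label{eq:center}
G_k(x,\rho)\ge G_k(x^*,\rho)\qquad\text{for all }x\text{ and }\rho\ge0 .
\end{equation}
Since $G_k(x^*,\rho)\ge v_k\rho$, the function $G_k(x^*,\cdot)$ has a minimizer $\rho_k^*\ge0$. By \eqref{eq:center}, $G_k^*=G_k(x^*,\rho_k^*)$ is the minimum of $G_k$. The optimality condition is
\begin{equation}\label{eq:opt}
\E\,\Psi_k'(|\xi|-\rho_k^*)\le v_k,\qquad\text{with equality if }\rho_k^*>0 .
\end{equation}
If $\rho_k^*\ge\sigma$, this equality and Lemma~\ref{lem:lc}(ii) give
\[
4^{-k}=v_k/b_k\le2Q(\rho_k^*)\le2^{-\rho_k^*/\sigma}.
\]
So $\rho_k^*\le2K\sigma$ in all cases.

\emph{Step 2: all the objectives are nearly minimized.} Let $z=(x,\rho^{(0)},\dots,\rho^{(K-1)})$ and $z^*=(x^*,\rho_0^*,\dots,\rho_{K-1}^*)$. Consider a step with index $k$ and residual $r$, and put
\[
w=|r|-\rho^{(k)},\quad w^*=|\xi|-\rho_k^*,\quad s=\Psi_k'(w),\quad s^*=\Psi_k'(w^*).
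\]
By Proposition~\ref{prop:form} and the choice of cap, $x^{t+1}=x^t-s\sign(r)a_t$ and $\|x^{t+1}-x^t\|=s$. So $z^{t+1}$ is the projection of $z^t-g$ onto the set where all radii are nonnegative. Here $g$ has $x$-component $s\sign(r)a_t$, has $\rho^{(k)}$-component $v_k-s$, and is zero elsewhere.

We have $s\sign(r)\phi\ge s(|r|-|\xi|)$. Convexity and $\frac12$-smoothness of $\Psi_k$ then give
\begin{align*}
\langle g,z^t-z^*\rangle&\ge s(w-w^*)+v_k(\rho^{(k)}-\rho_k^*)\\
&\ge\Psi_k(w)-\Psi_k(w^*)+v_k(\rho^{(k)}-\rho_k^*)+(s-s^*)^2 .
\end{align*}
Also $\|g\|^2\le2s^2+v_k^2$, and $2s^2-2(s-s^*)^2\le4ss^*\le4b_ks^*$. By \eqref{eq:opt},
\[
4b_k\E s^*+v_k^2\le4b_kv_k+v_k^2\le5/T .
\]
Projection does not increase the distance to $z^*$. Expanding the square and taking expectations therefore gives
\[
\E\|z^{t+1}-z^*\|^2\le\E\|z^t-z^*\|^2-\frac2K\sum_{k}\E\big[G_k(x^t,\rho^{(k)}_t)-G_k^*\big]+\frac5T ,
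\]
where $\rho_t^{(k)}$ is the $k$th radius before step $t$. Every term of the sum is nonnegative. Put
\[
D^2=R^2+4K^3\sigma^2+5,\qquad W=\|\bar x^T-x^*\|,\qquad \bar\rho^{(k)}=\frac1T\sum_{t<T}\rho_t^{(k)} .
\]
Telescoping and convexity yield, for every $k$,
\begin{equation}\label{eq:allk}
\E W\le D,\qquad \E\big[G_k(\bar x^T,\bar\rho^{(k)})-G_k^*\big]\le\frac{KD^2}{2T}.
\end{equation}

\emph{Step 3: choosing the index.} Let $\e=\e_T$, take $\theta$ as in \eqref{eq:Ilow}, and set $\eta=(IT)^{-1/2}$. Then
\begin{equation}\label{eq:eta}
\eta\le\frac{\e}{R}\sqrt{8\log(\mathrm eT)},\qquad \frac14\ge q\ge I\ge\frac1{8T\log(\mathrm eT)}\ge\frac1{8T^2}.
\end{equation}
Thus $4^{-(K-1)}\le1/(4T^2)<4q\le1$, and there is an index $k$ with $4q\le4^{-k}<16q$. Fix it and write $b=b_k$, $v=v_k$, $\rho=\bar\rho^{(k)}$. Using $q\ge I$ and $p(\theta)\ge\Delta/\e$, we obtain
\begin{equation}\label{eq:bv}
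v\ge4qb,\qquad b\le\frac\eta2,\qquad \frac1v\le\frac{T\eta}2,\qquad
b\,p(\theta)\ge\frac{\Delta}{4\e\sqrt{qT}}=\frac1{4T\e\eta}.
\end{equation}
Let $\Lambda=T\,(G_k(\bar x^T,\rho)-G_k^*)$. By \eqref{eq:center}, both
\[
G_k(x^*,\rho)-G_k^*\qquad\text{and}\qquad G_k(\bar x^T,\rho)-G_k(x^*,\rho)
\]
lie in $[0,\Lambda/T]$. The next two steps hold for each realization of the run.

\emph{Step 4: the radius does not overshoot much.} On $[\theta,\infty)$, the derivative of $G_k(x^*,\cdot)$ is at least $v-2qb\ge v/2$. Hence
\[
[\rho-\theta]_+\le\frac{2\Lambda}{Tv}\le\Lambda\eta,\qquad\text{and so}\qquad
u_0:=2[\rho-\theta]_++4b\le2(\Lambda+1)\eta .
\]

\emph{Step 5: growth in $x$.} Let $\chi(r)=\sign(r)\Psi_k'(|r|-\rho)$, which is odd and nondecreasing. Put
\[
M(u)=\E\chi(u+\xi)=\E[\chi(u+\xi)-\chi(\xi)],\qquad A(\phi)=\int_0^{|\phi|}M(u)\,du .
\]
With $\phi=\langle a,\bar x^T-x^*\rangle$, we have $\E_aA(\phi)=G_k(\bar x^T,\rho)-G_k(x^*,\rho)\le\Lambda/T$.

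Let $u\ge u_0$ and $\rho_-=\min\{\rho,\theta\}$. The interval $[\rho_--\min\{u/2,\sigma\},\rho_-]$ lies in $[-\theta,\theta]$. For $\xi$ in it, $\chi(\xi)\le0$. Moreover $u+\xi\ge\rho_-+u/2\ge\rho+2b$, so $\chi(u+\xi)=b$. Therefore
\[
M(u)\ge b\,p(\theta)\min\{u/2,\sigma\}.
\]
The function $M$ is nonnegative and nondecreasing on $[0,\infty)$, and $|\phi|\le W$. So, for $|\phi|\ge2u_0$,
\[
A(\phi)\ge\frac{|\phi|}2M\Big(\frac{|\phi|}2\Big)\ge\frac{b\,p(\theta)|\phi|}2\min\Big\{\frac{|\phi|}4,\sigma\Big\}\ge\frac{b\,p(\theta)\,\phi^2}{2(4+W/\sigma)} .
\]
For $|\phi|<2u_0$ we simply have $\phi^2\le4u_0^2$. Averaging over $a$ and using \eqref{eq:bv},
\[
\risk(\bar x^T)\le16(\Lambda+1)^2\eta^2+8\e\eta\,\Lambda\,(4+W/\sigma).
\]

\emph{Step 6: conclusion.} By \eqref{eq:allk}, $\E\Lambda\le KD^2/2$ and $\E W\le D$. Taking square roots and applying Cauchy--Schwarz,
\[
\E\sqrt{\risk(\bar x^T)}\le(2KD^2+4)\eta+2\sqrt{\e\eta\,KD^2(4+D/\sigma)} .
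\]
Let $l=\log(\mathrm eT)$. With constants depending only on $R$ and $\sigma$, we have $K=O(l)$, $D^2=O(l^3)$ and, by \eqref{eq:eta}, $\eta=O(\e\,l^{1/2})$. The two terms are $O(\e\,l^{9/2})$ and $O(\e\,l^3)$.
\end{proof}

\subsection{Bounded Noise}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Let $w_t=[|r_t|-\rho]_+$, so that $x^{t+1}=x^t-\frac12w_t\sign(r_t)a_t$. Let $z$ be any point whose residual on the current example lies in $[-\rho,\rho]$. The point $x^*$ is always one. If $w_t>0$, then $\sign(r_t)\langle a_t,x^t-z\rangle\ge w_t$. Hence
\begin{equation}\label{eq:fejer}
\|x^{t+1}-z\|^2\le\|x^t-z\|^2-\tfrac34w_t^2 .
\end{equation}

Let $\ell(\phi,\xi)=[|\phi+\xi|-\rho]_+^2$ and $F(x)=\E\,\ell(\langle a,x-x^*\rangle,\xi)$. Fix $s\in(0,\rho]$. If $|\phi|\ge2s$ and $\sign(\phi)\xi\ge\rho-s$, then $\ell(\phi,\xi)\ge\phi^2/4$. The assumption on the noise therefore gives
\begin{equation}\label{eq:calib}
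\risk(x)\le4s^2+4(\rho/s)^\alpha F(x)/c .
\end{equation}
For $Z>0$, the choice $s=\min\{\rho,(\rho^\alpha Z)^{1/(2+\alpha)}\}$ gives $4s^2+4(\rho/s)^\alpha Z\le\Phi(Z)$.

(i) In one pass, $\E w_t^2=\E F(x^t)$. Summing \eqref{eq:fejer} with $z=x^*$ gives $\frac1T\sum_{t<T}\E F(x^t)\le4R^2/(3T)$. Average \eqref{eq:calib} over $t$ and take $Z=4R^2/(3cT)$.

(ii) Condition on the sample, and let $F_n$ be the empirical version of $F$. By \eqref{eq:fejer}, $\|x^t-x^*\|\le R$ for all $t$, and $\sum_t\E F_n(x^t)\le4R^2/3$. Thus $F_n(x^t)\to0$ almost surely.

The iterates are bounded and lie in a finite-dimensional affine space, so they have a cluster point $x^\infty$. By continuity, $F_n(x^\infty)=0$. So \eqref{eq:fejer} holds with $z=x^\infty$ at every step. The distance $\|x^t-x^\infty\|$ is then nonincreasing, and the whole sequence converges to $x^\infty$.

The loss $\ell$ is $2$-smooth in $\phi$, and $\ell(\phi,\xi)\le\phi^2$ for $|\xi|\le\rho$. Lemma~\ref{lem:sst} with $u=x^\infty-x^*$ bounds $F(x^\infty)$, and \eqref{eq:calib} gives the claim.
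\end{proof}

\section{Proofs for Section~\ref{sec:lower}: Lower Bounds}\label{app:lower}

By translation we may take $x^0=0$.

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
We use Assouad's method \citep[Chapter 2]{tsybakov}. Draw $x^*$ uniformly from $\{\pm\e/2\}^d$, so that $\|x^*\|\le R$. Let $P$ and $P'$ be the densities of the $T$ examples under two vectors that differ in one coordinate. Then
\[
\int\sqrt{PP'}=\Big(1-\frac{H(\e)}d\Big)^T\ge\frac23,\qquad
\int\min\{P,P'\}\ge\frac12\Big(\int\sqrt{PP'}\Big)^2\ge\frac29 ,
\]
where the second bound follows from Cauchy--Schwarz. So any guess of the sign of $x_i^*$ is wrong with probability at least $1/9$.

Guess each sign from $\hat x$, and let $N$ be the number of wrong guesses. Each of them forces $|\hat x_i-x_i^*|\ge\e/2$, so
\[
\sqrt{\risk(\hat x)}\ge\frac\e2\sqrt{N/d}\ge\frac\e2\cdot\frac Nd .
\]
The expectation is at least $\e/18$ on average over $x^*$, and hence for some $x^*$. Finally, if $\e_T\le R$, then $\lfloor4R^2/\e_T^2\rfloor\ge3R^2/\e_T^2=3TH(\e_T)$.
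\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Draw $x^*$ uniformly from $\{\pm R/\sqrt d\}^d$. Condition on the features and on the estimator's randomness. Let $N_i$ be the number of examples whose feature is the $i$th basis vector.

The coordinates of $x^*$ and the noises are centered and uncorrelated. So the least mean squared error of a linear estimate of $x_i^*$ is $(d/R^2+N_i/\nu^2)^{-1}$. By Jensen's inequality and $\E N_i=T/d$, the risk averaged over $x^*$ is at least
\[
\Big(\frac d{R^2}+\frac T{d\nu^2}\Big)^{-1}\ge\frac{R\nu}{3\sqrt T},
\]
where we used $R\sqrt T/\nu\le d\le2R\sqrt T/\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:preset}]
Let every coordinate of $x^*$ equal $\delta=R/\sqrt d$. The hypotheses give $1024\le d\le33R\sqrt T$ and $\delta\le1$. Fix a coordinate $i$ and let $u=x_i^t-x_i^*$. When this coordinate is sampled, $u$ becomes
\[
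u^+=u-\g r-\beta\sign(r),\qquad r=u+\xi,\quad \g=\g_t,\quad \beta=\g_t\rho_t .
\]
Let $V(u)=\min\{u^2,1\}$ and $\lambda=\min\{\g+\beta,1/4\}$. We claim that, for every $u$,
\begin{equation}\label{eq:lyap}
\E_\xi V(u^+)\ge(1-8\lambda)V(u)+\lambda^2/32 .
\end{equation}
Note that $|r|\ge1/2$ with probability at least $1/2$, and that $|u^+-u|\ge\lambda/2$ on this event.

\emph{Case 1: $\g+\beta\le1/4$ and $|u|\le1/2$.} Here $|u^+|\le\frac12+\frac32\lambda\le1$ and $\E r=\E\sign(r)=u$. Hence
\[
\E V(u^+)=u^2-2\lambda u^2+\E(u^+-u)^2\ge(1-2\lambda)V(u)+\lambda^2/8 .
\]

\emph{Case 2: $\g+\beta\le1/4$ and $|u|>1/2$.} Here $|u^+|\ge(1-\lambda)|u|-\lambda\ge(1-3\lambda)|u|$, so $V(u^+)\ge(1-6\lambda)V(u)$. Since $V(u)\ge1/4\ge\lambda$, this is at least $(1-7\lambda)V(u)+\lambda^2$.

\emph{Case 3: $\g+\beta>1/4$.} Here $\lambda=1/4$. With probability at least $1/2$ we have $\max\{|u|,|u^+|\}\ge1/16$. Hence $V(u)+\E V(u^+)\ge1/512$, which is \eqref{eq:lyap}.

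Let $V_t=\E V(x_i^t-x_i^*)$. The coordinate is sampled with probability $1/d$, and $\lambda$ is deterministic. So
\[
V_{t+1}\ge V_t-\frac{8\lambda V_t-\lambda^2/32}d\ge V_t-\frac{512V_t^2}d .
\]
The right side is increasing in $V_t\in[0,1]$, because $d\ge1024$. Also $V_0=\delta^2$ and $512T\delta^2/d\le1/2$. By induction, for $t\le T$,
\[
V_t\ge\delta^2-\frac{512\,t\,\delta^4}d\ge\frac{\delta^2}2 .
\]
Averaging over the coordinates gives $\E\,\risk(x^t)\ge R^2/(2d)\ge R/(66\sqrt T)$.
\end{proof}

\end{document}
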